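\documentclass[11pt]{amsart}

\usepackage[letterpaper,top=3.5cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rp}{\rho_{\rm post}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{newremark}{\begin{remark}}{\hfill$\lozenge$\end{remark}}
\numberwithin{equation}{section}

\begin{document}

\title[The KL Divergence via a Mean Value Identity]{Uniqueness of the KL Divergence for Sampling\\ via a Mean Value Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

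\begin{abstract}
In sampling, the target density is usually available only up to a constant factor. Chen, Huang, Huang, Reich and Stuart proved that, among $f$-divergences with continuously differentiable $f$, only multiples of the Kullback--Leibler (KL) divergence turn this factor into an additive constant, which a gradient flow ignores. Their proof uses the calculus of variations to reach Cauchy's functional equation. We give a shorter proof that uses neither. Evaluated on one segment of densities through the standard Gaussian, the hypothesis becomes a mean value identity for $f$. This identity shows that $f$ is twice differentiable and that $xf''(x)$ is constant. The argument needs only continuity of $f$, so it also covers every convex generator.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The Normalization Problem}
Suppose that we wish to draw samples from a probability density $\rp$ on $\R^{N_\theta}$. In Bayesian inference, and in many other settings, the function that can be evaluated is $c\rp$, where $c>0$ is unknown. Finding $c$ means computing a high dimensional integral, so one looks for methods in which it plays no role.

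\subsection{The Role of the Energy Functional}
One family of methods selects an energy $\EE(\rho;\rp)$ that is smallest at $\rho=\rp$, together with a metric tensor $M$, and simulates
\begin{equation}
\label{eq:GF}
\frac{\partial\rho_t}{\partial t}=-M(\rho_t)^{-1}\frac{\delta\EE}{\delta\rho}(\rho_t;\rp).
\end{equation}
For instance, the KL divergence and the Wasserstein metric yield the law of the Langevin diffusion \cite{JKO}. Replacing $\rp$ by $c\rp$ lowers the KL divergence by $\log c$, and so leaves \eqref{eq:GF} as it was. The first of the three contributions of Chen, Huang, Huang, Reich and Stuart \cite[Theorem 3.1]{CHHRS} is the converse: an $f$-divergence with $f\in C^1$ that changes only by an additive constant is a multiple of the KL divergence. That theorem is the subject of this paper.

\subsection{Our Contributions and Paper Organization}
We make two contributions.
\begin{itemize}
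\item We give a short, self-contained proof of the uniqueness theorem, stated below as Theorem~\ref{thm:main}. After one explicit choice of test densities, the proof is calculus in one variable. It applies to all continuous $f$, including nonsmooth generators such as that of the total variation distance.
\item We show in Proposition~\ref{prop:segment} that any one target, with any short segment of bounded relative perturbations, already singles out the KL divergence. This extension is not needed for Theorem~\ref{thm:main}.
\end{itemize}
Section~\ref{sec:setting} formulates the hypothesis. Section~\ref{sec:unique} states the results and compares the new proof with the original one, and Section~\ref{sec:conclusions} concludes. The complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Literature Survey}
We discuss earlier work on the result, and then on the method.

\subsubsection{Characterizations of the KL Divergence}
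The theorem and its original proof appear in \cite{CHHRS} and in the earlier preprint \cite{CHHRS0} by the same authors; we know of no other proof. Crucinio \cite[Proposition 1]{Crucinio} obtained the analogue for Bregman divergences by the same route, ending with a functional equation solved in \cite{Friedman}. That paper also studies a weaker requirement, under which the energy may be multiplied by a constant.

Other hypotheses lead to related characterizations. Amari \cite{Amari} studied the divergences that are of both $f$-divergence and Bregman type. Tr\'esor, van de Laar and de Vries \cite{TLV} derive the KL divergence from invariance axioms for inference, again through functional equations. Vecer \cite[Theorem 6]{Vecer} characterizes the generator $-\log x$ among convex $C^1$ functions by numeraire invariance on finite spaces, using first order optimality conditions.

\subsubsection{Mean Value Identities}
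Our argument is modeled on the classical proof that a continuous function with the mean value property is smooth and harmonic \cite[Section 2.2]{Evans}. Gaining derivatives by integration, and then passing to a differential equation, is also a standard technique for functional equations \cite{Aczel}; see \cite{Swiatak} for general regularity results. Our last step is the familiar second order expansion of an $f$-divergence, with coefficient $f''(1)$ \cite[Section 4]{CS}, carried out at an unnormalized target. The test densities come from the probability integral transform. These techniques are all known. What we add is the observation that the hypothesis of \cite{CHHRS} contains a mean value identity to which they apply.

\subsection{Notation}
As in \cite{CHHRS}, $\PP$ is the set of smooth, everywhere positive probability densities on $\R^{N_\theta}$, with $N_\theta\geq1$. We write $\theta^{(1)}$ for the first coordinate of $\theta$, and $\E_\rho$ for expectation under $\rho$.

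\section{Divergences and Normalization Constants}
\label{sec:setting}
Let $f:(0,\infty)\to\R$ be continuous with $f(1)=0$; convexity is not assumed. For $\rho,\rp\in\PP$ and $c>0$, set
\begin{equation}
\label{eq:Df}
D_f[\rho\Vert c\rp]=\int c\rp\, f\Bigl(\frac{\rho}{c\rp}\Bigr)\dd\theta
\end{equation}
whenever the integral exists. The generator $f(x)=x\log x$ with $c=1$ gives $\KL[\rho\Vert\rp]\in[0,\infty]$. The hypothesis introduced in \cite{CHHRS} is the following.

\begin{condition}
\label{cond}
For each $\rp\in\PP$ and each $c>0$, the function
\[
\rho\mapsto D_f[\rho\Vert c\rp]-D_f[\rho\Vert\rp]
\]
is constant on $\PP$.
\end{condition}

Even the KL divergence can be infinite on $\PP$, so we impose the condition only at those $\rho$ for which both terms are finite. Nothing depends on this convention. The uniqueness proof uses only finite integrals, and the converse comes from an identity that holds for all $\rho\in\PP$ in the extended real numbers. We put $0\cdot\infty=0$.

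\section{Uniqueness of the Energy Functional}
\label{sec:unique}
The following statement contains \cite[Theorem 3.1]{CHHRS}, which is the case $f\in C^1$.

\begin{theorem}
\label{thm:main}
Let $f:(0,\infty)\to\R$ be continuous with $f(1)=0$. Condition~\ref{cond} holds if and only if there are $a,b\in\R$ such that
\begin{equation}
\label{eq:f}
f(x)=a\,x\log x+b\,(x-1),\qquad x>0.
\end{equation}
In that case $D_f[\rho\Vert\rp]=a\,\KL[\rho\Vert\rp]$ for all $\rho,\rp\in\PP$.
\end{theorem}

Appendix~\ref{proof:main} contains the proof. The idea is to choose $\rho$ so that $\rho/\rp$ is uniformly distributed on $(1-\eps,1+\eps)$ under $\rp$. With $x=1/c$, the integral \eqref{eq:Df} is then $1/x$ times the average of $f$ over the interval with center $x$ and radius $\eps x$. Condition~\ref{cond} says that this average, minus $f(x)$, is proportional to $x$. To leading order in $\eps$ the same quantity is $\eps^2x^2f''(x)/6$, so $xf''(x)$ must be constant. The second derivative exists because averaging over an interval gains a derivative.

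\begin{newremark}
The proof in \cite[Appendix A]{CHHRS} takes four steps before it integrates $f'$:
\begin{enumerate}
\item it computes first variations along arbitrary mean zero perturbations supported in a ball;
\item it applies the fundamental lemma of the calculus of variations, and enlarges the ball, to show that $f'(\rho/\rp)-f'(\rho/(c\rp))$ is constant in $\theta$;
\item it evaluates this constant at a point where $\rho=\rp$, and varies the densities, to show that $f'(y)-f'(cy)$ does not depend on $y$;
\item it converts that relation to Cauchy's equation, which is solved on the integers, then on the dyadic rationals, and then on $\R$.
\end{enumerate}
The present proof has none of these steps. In particular, it never has to recover a pointwise identity in $\theta$ from an identity between integrals. It writes down one identity, \eqref{eq:mean}, and uses it at $\eps=1/2$ and at $\eps=0$.
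\end{newremark}

The uniform distribution makes the gain of regularity immediate. At the cost of a mollification, any other target and any other bounded direction can be used.

\begin{proposition}
\label{prop:segment}
Let $f:(0,\infty)\to\R$ be continuous with $f(1)=0$. Fix $\rp\in\PP$, a number $\eps_0\in(0,1/2]$, and a smooth function $U:\R^{N_\theta}\to[-1,1]$ with $U\not\equiv0$ and $\E_{\rp}[U]=0$. Put $\rho_\eps=(1+\eps U)\rp$. Suppose that, for each $c>0$, the function
\begin{equation}
\label{eq:segment}
\eps\mapsto D_f[\rho_\eps\Vert c\rp]-D_f[\rho_\eps\Vert\rp]
\end{equation}
is constant on $(-\eps_0,\eps_0)$. Then $f$ has the form \eqref{eq:f}.
\end{proposition}

We prove this in Appendix~\ref{proof:segment}.

\begin{newremark}
The hypothesis can also be placed on the first variation that drives \eqref{eq:GF}. For $f\in C^1$, the first variation of \eqref{eq:Df} is $f'(\rho/(c\rp))$, modulo functions constant in $\theta$. Suppose that it does not depend on $c$. The derivative of \eqref{eq:segment} is
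\[
\int\Bigl[f'\Bigl(\frac{\rho_\eps}{c\rp}\Bigr)-f'\Bigl(\frac{\rho_\eps}{\rp}\Bigr)\Bigr]U\rp\dd\theta,
\]
which vanishes because the bracket is constant in $\theta$ and $\E_{\rp}[U]=0$. Hence \eqref{eq:f} follows in this formulation too.
\end{newremark}

\section{Conclusions}
\label{sec:conclusions}
Near a normalized target, a smooth $f$-divergence is governed by $f''(1)$. Rescaling the target by $1/x$ replaces this number by $xf''(x)$, and only multiples of the KL divergence keep it fixed. The mean value identity turns this observation into a proof for every continuous generator, because it supplies the two derivatives that the calculation needs.

\begin{thebibliography}{99}

\bibitem{Aczel}
J.~Acz\'el.
\newblock {\em Lectures on Functional Equations and Their Applications}.
\newblock Academic Press, New York, 1966.

\bibitem{Amari}
S.-I. Amari.
\newblock $\alpha$-divergence is unique, belonging to both $f$-divergence and Bregman divergence classes.
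\newblock {\em IEEE Transactions on Information Theory}, 55(11):4925--4931, 2009.

\bibitem{CHHRS0}
Y.~Chen, D.~Z. Huang, J.~Huang, S.~Reich, and A.~M. Stuart.
\newblock Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance.
\newblock arXiv:2302.11024, 2023.

\bibitem{CHHRS}
Y.~Chen, D.~Z. Huang, J.~Huang, S.~Reich, and A.~M. Stuart.
\newblock Sampling via gradient flows in the space of probability measures.
\newblock arXiv:2310.03597, 2023.

\bibitem{Crucinio}
F.~R. Crucinio.
\newblock A note on the unique properties of the Kullback--Leibler divergence for sampling via gradient flows.
\newblock arXiv:2507.04330, 2025.

\bibitem{CS}
I.~Csisz\'ar and P.~C. Shields.
\newblock Information theory and statistics: a tutorial.
\newblock {\em Foundations and Trends in Communications and Information Theory}, 1(4):417--528, 2004.

\bibitem{Evans}
L.~C. Evans.
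\newblock {\em Partial Differential Equations}.
\newblock American Mathematical Society, second edition, 2010.

\bibitem{Friedman}
D.~Friedman.
\newblock The functional equation $f(x+y)=g(x)+h(y)$.
\newblock {\em The American Mathematical Monthly}, 69(8):769--772, 1962.

\bibitem{JKO}
R.~Jordan, D.~Kinderlehrer, and F.~Otto.
\newblock The variational formulation of the Fokker--Planck equation.
\newblock {\em SIAM Journal on Mathematical Analysis}, 29(1):1--17, 1998.

\bibitem{Swiatak}
H.~\'Swiatak.
\newblock The regularity of the locally integrable and continuous solutions of nonlinear functional equations.
\newblock {\em Transactions of the American Mathematical Society}, 221(1), 1976.

\bibitem{TLV}
R.~Tr\'esor, T.~van~de Laar, and B.~de~Vries.
\newblock Reformulation invariance and the axiomatic foundations of inference.
\newblock arXiv:2606.21551, 2026.

\bibitem{Vecer}
J.~Vecer.
\newblock Numeraire invariance of entropy-projected martingale measures.
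\newblock arXiv:2609.08605, 2026.

\end{thebibliography}

\appendix

\section{Proofs for the Uniqueness of the KL Divergence}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}
\begin{proof}
If $f$ has the form \eqref{eq:f}, then substitution in \eqref{eq:Df} gives
\[
D_f[\rho\Vert c\rp]=a\,\KL[\rho\Vert\rp]-a\log c+b(1-c).
\]
This yields Condition~\ref{cond} and, at $c=1$, the last assertion of the theorem.

Conversely, assume Condition~\ref{cond}. Let $\rp$ be the standard Gaussian density, and let $U(\theta)=2G(\theta^{(1)})-1$, where $G$ is the standard normal distribution function. Then $U$ is smooth and is uniformly distributed on $(-1,1)$ under $\rp$. Hence, for $|\eps|\leq1/2$ and $x>0$, we have $\rho_\eps:=(1+\eps U)\rp\in\PP$ and
\[
D_f[\rho_\eps\Vert\rp/x]=\frac1{2x}\int_{-1}^1f(x+\eps xu)\dd u\in\R.
\]
Write $D(\eps)=D_f[\rho_\eps\Vert\rp]$. By Condition~\ref{cond}, the difference $D_f[\rho_\eps\Vert\rp/x]-D(\eps)$ equals its value at $\eps=0$, namely $f(x)/x$. That is,
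\begin{equation}
\label{eq:mean}
\frac12\int_{-1}^1f(x+\eps xu)\dd u=f(x)+xD(\eps).
\end{equation}
At $\eps=1/2$ this reads
\[
f(x)=\frac1x\int_{x/2}^{3x/2}f(y)\dd y-xD(1/2).
\]
By the fundamental theorem of calculus, continuity of $f$ gives $f\in C^1$, and the same formula then gives $f\in C^2$. The left side of \eqref{eq:mean}, and with it $D$, can therefore be differentiated twice in $\eps$. At $\eps=0$ we obtain
\[
\tfrac13x^2f''(x)=xD''(0).
\]
Thus $f''(x)=a/x$ with $a=3D''(0)$. Integrating twice and using $f(1)=0$ gives \eqref{eq:f}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:segment}}
\label{proof:segment}
\begin{proof}
Again write $D(\eps)=D_f[\rho_\eps\Vert\rp]$. Comparing \eqref{eq:segment} for $c=1/x$ with its value at $\eps=0$ gives
\begin{equation}
\label{eq:mean2}
\E_{\rp}\bigl[f(x+\eps xU)\bigr]=f(x)+xD(\eps),\qquad x>0,\quad|\eps|<\eps_0.
\end{equation}
For $n\geq2$, let $\eta_n$ be a smooth probability density on $\R$ with mean $1$ and support in $[1-1/n,1+1/n]$. The functions
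\[
f_n(x)=\int_0^\infty f(xy)\eta_n(y)\dd y=\frac1x\int_0^\infty f(z)\eta_n(z/x)\dd z
\]
are smooth on $(0,\infty)$ and converge pointwise to $f$. Replace $x$ by $xy$ in \eqref{eq:mean2} and integrate against $\eta_n(y)$. The argument of $f$ stays in $[x/4,9x/4]$, so Fubini's theorem applies and shows that \eqref{eq:mean2} holds for $f_n$, with the same function $D$. In particular $D$ is smooth, and two derivatives at $\eps=0$ give
\[
f_n''(x)=\frac ax,\qquad a=\frac{D''(0)}{\E_{\rp}[U^2]}.
\]
The denominator is positive because $U\not\equiv0$ is continuous and $\rp>0$. Hence each function $f_n(x)-a\,x\log x$ is affine, and so is the pointwise limit $f(x)-a\,x\log x$. This limit vanishes at $x=1$, which proves \eqref{eq:f}.
\end{proof}

\end{document}
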